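# When Is the Normal Reference Bandwidth Exactly Right?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-sample normal reference rule for a kernel density estimator uses the bandwidth that minimises the exact mean integrated squared error under normality. This paper asks whether that bandwidth can also be exactly optimal for a non-normal density. For the normal kernel, optimality at all sample sizes in a set $S$ forces a square integrable density to be normal if and only if $\sum_{n\in S}n^{-2/5}=\infty$. Thus the squares characterise normality and the cubes do not. For the Epanechnikov kernel there are non-normal densities for which the rule is exactly optimal at every sample size $n\ge2$. For both kernels the exceptions disappear at Sobolev smoothness $7/2$, and not before: among densities that smooth, any infinite set of sample sizes characterises normality. More generally, with the normal kernel, the optimal bandwidths of a density with a square integrable derivative determine the density of the difference of two observations. No lower Sobolev order suffices.

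**Key words:** *characterisation of normality, difference density, exact MISE, kernel density estimation, Müntz condition, normal reference rule*

## 1. Background, motivation and summary

Let $X_1,\ldots,X_n$ be independent with density $f$, and consider the estimator $\hat f(x)=(nh)^{-1}\sum_iK((X_i-x)/h)$, judged by
$$\mathrm{MISE}(h)=\mathrm E\int(\hat f-f)^2\,dx .$$
Hjort (1999) bases bandwidth selection on the fact that this curve involves $f$ only through $g(y)=\int f(x)f(x+y)\,dx$, the density of $X_1-X_2$. His Table 1, which also appears in Byholt and Hjort (1996), lists constants $b_n$ and $c_n$. For a normal density with standard deviation $\sigma$, the exact minimiser is $b_n\sigma/n^{1/5}$ for the normal kernel and $c_n\sigma/n^{1/5}$ for the Epanechnikov kernel. He goes on to ask why such rules work so well, recalls that $g$ is normal only when $f$ is, and measures the modelling bias of a rule by the ratio of its target to the true optimum.

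This suggests a converse question. *If the table gives exactly the right bandwidths for $f$, must $f$ be normal?* To first order the answer is plainly no, since only the number $\int(f'')^2$ has to match. The exact question is different, since there is one equation for each sample size.

Earlier work goes from the density to the bandwidth. Exact MISE calculations are due to Fryer (1976) and Marron and Wand (1992). Chacón, Montanero, Nogales and Pérez (2007) establish the existence and limit behaviour of the minimiser. For the sinc kernel, an optimal bandwidth is the reciprocal of a frequency at which the squared modulus of the characteristic function equals $1/(n+1)$; see Glad, Hjort and Ushakov (2026). We know of no treatment of the inverse problem.

The closest relatives of our question are characterisations by expected order statistics (Hoeffding, 1953; Chan, 1967), where Müntz's theorem allows the sample sizes to be thinned (Hill and Spruill, 1994). There the data are prescribed linear functionals of the quantile function. Here they are locations of minima, and any counterexample has to be the autocorrelation of a nonnegative function.

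Section 2 studies the stationary points of the exact MISE. Section 3 states the answers, which are opposite for the two columns of the table. Section 4 treats the recovery of a general $g$ from its bandwidths, and Section 5 constructs the non-normal examples. Section 6 has some comments, and the longer proofs are in the Appendix.

## 2. The exact MISE and its stationary points

Throughout, densities are square integrable and $n\ge2$. The kernel $K$ is either the standard normal density $\phi$ or the Epanechnikov kernel $\frac32(1-4v^2)_+$. A bandwidth is *optimal* if it is a global minimiser of the MISE. We write
$$R(p)=\int p^2,\qquad k_2=\int v^2K(v)\,dv,\qquad g_K=K*K,\qquad \tilde p(t)=\int e^{itx}p(x)\,dx .$$
Also $G=\tilde g=|\tilde f|^2$, and $g_0$ is the $N(0,2)$ density, which is the difference density of $\phi$.

Put $\theta=1/n$ and $A_\theta=(1-\theta)g_K-2K$. The identity of Hjort (1999, Section 2) is
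$$\mathrm{MISE}(h)=\theta R(K)/h+\int A_\theta(v)g(hv)\,dv+R(f).\tag{2.1}$$
When $g'$ is bounded it gives
$$\Phi_\theta(h):=h^2\,\mathrm{MISE}'(h)=\int A_\theta(y/h)\,y\,g'(y)\,dy-\theta R(K).\tag{2.2}$$
The following lemma, proved in Appendix A.1, reduces optimality near the normal to a family of linear equations.

**Stability Lemma.** *(a) For $f=\phi$ there is a unique optimal bandwidth $h_n$. It decreases strictly with $n$, and $nh_n^5$ has a positive finite limit. There is a function $\vartheta(h)=\theta_5h^5+\theta_6h^6+\cdots$, analytic near zero and with $\theta_5>0$, such that $\vartheta(h_n)=1/n$ for all large $n$.*

*(b) Let $f_\varepsilon$ have difference density $g_0+\varepsilon\gamma_\varepsilon$, where $\gamma_\varepsilon$ and its first six derivatives are bounded uniformly in $\varepsilon$. Then for all small $\varepsilon$, simultaneously for all $n$, the optimal bandwidth for $f_\varepsilon$ is unique. It equals $h_n$ whenever $\Lambda_n(\gamma_\varepsilon)=0$, where*
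$$\Lambda_n(\gamma)=\int A_{1/n}(y/h_n)\,y\,\gamma'(y)\,dy.\tag{2.3}$$

Thus $h_n$ is $b_n/n^{1/5}$ or $c_n/n^{1/5}$, according to the kernel.

## 3. Converses to the normal reference rule

**Proposition 1.** *Let $K$ be the normal kernel and let $S\subset\{2,3,\ldots\}$.*

*(i) Suppose $\sum_{n\in S}n^{-2/5}=\infty$. If, for some $\sigma>0$, the bandwidth $b_n\sigma/n^{1/5}$ is optimal for $f$ at every $n\in S$, then $f$ is normal with standard deviation $\sigma$.*

*(ii) Suppose $\sum_{n\in S}n^{-2/5}<\infty$. Then there are non-normal densities $f$, with mean zero, variance one and $\sup|f/\phi-1|$ arbitrarily small, whose unique optimal bandwidth is $b_n/n^{1/5}$ at every $n\in S$.*

Part (i) assumes neither moments nor smoothness. It covers the primes and the squares, while the cubes fall under (ii).

**Proposition 2.** *Let $K$ be the Epanechnikov kernel. There are non-normal densities $f$, with mean zero, variance one and $\sup|f/\phi-1|$ arbitrarily small, whose unique optimal bandwidth is $c_n/n^{1/5}$ at every $n\ge2$.*

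The next result locates the exact smoothness at which the exceptions cease to exist.

**Proposition 3.** *Let $K$ be either kernel. If $\int|t|^7G(t)\,dt<\infty$ and $h_n$ is optimal for $f$ at infinitely many $n$, then $f$ is normal with variance one. On the other hand, the densities in Propositions 1(ii) and 2 can be chosen with $\int|t|^\beta G(t)\,dt<\infty$ for every $0\le\beta<7$.*

Proposition 1(i) is proved in Section 4, the existence claims in Section 5, and the first part of Proposition 3 in Appendix A.3.

## 4. Recovering the difference density from the bandwidths

In this section $K=\phi$ and $f$ is general. By (2.1), the most that the bandwidths could determine is $g$.

**Proposition 4.** *Let $h_n^*$ be optimal for both $f$ and $f_1$ at each $n\in S$, where $\sum_{n\in S}(h_n^*)^2=\infty$. Assume either that $f$ has a square integrable derivative, or that $g$ has all moments and is determined by them. Then $f$ and $f_1$ have the same difference density.*

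No assumption beyond square integrability is made on $f_1$. For the proof, put $s=h^2/2$ and
$$L(s)=\int_0^\infty t^2e^{-st^2}G(t)\,dt,\qquad E(s)=\int_0^\infty t^2e^{-st^2}dt=\tfrac14\sqrt\pi\,s^{-3/2},$$
$$P(s)=1-\frac{L(s)}{E(2s)},\qquad Q(s)=1-\frac{L(2s)}{E(2s)},\qquad \tau(s)=1-\frac{P(s)}{Q(s)} .$$
By Parseval's identity,
$$\pi\,\mathrm{MISE}=\int_0^\infty\{(1-e^{-st^2})^2G+\theta e^{-2st^2}(1-G)\}\,dt .$$
Hence
$$\pi\,\frac{d}{ds}\mathrm{MISE}=2E(2s)Q(s)\{\tau(s)-\theta\}.\tag{4.1}$$
Here $Q$ and $\tau$ are positive and continuous on $(0,\infty)$. Since $G$ is integrable, $|L(s)|\le C/\mathrm{Re}\,s$ in the right half-plane, so $\tau(s)=O(\sqrt s)$ at zero. Since $G(0)=1$, we have $L(s)/E(s)\to1$ and thus $\tau(s)\to\infty$ as $s\to\infty$. The points $s_n=(h_n^*)^2/2$ satisfy $\tau(s_n)=1/n$, so they are distinct and tend to zero.

Let $D=L_1-L$, where $L_1$ belongs to $f_1$. Subtracting the two stationarity equations gives $D(s_n)=(1-1/n)D(2s_n)$. Therefore
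$$H(s)=Q(s)D(s)-P(s)D(2s)$$
vanishes at every $s_n$. On the disc $|s-1|<1$ we have $\mathrm{Re}\,s>|s|^2/2$, so $s^4H(s)$ is bounded there. (For zeros on a radius in such growth classes, compare Shapiro and Shields, 1962.) The zeros of a nonzero bounded analytic function on a disc have summable distances to the boundary, whereas $\sum s_n=\infty$. Thus $H\equiv0$, that is,
$$D(s)=\{1-\tau(s)\}D(2s)\qquad\text{for all }s>0.\tag{4.2}$$

Suppose first that $R(f')<\infty$, so that $L(0+)<\infty$. Choose $s_0$ with $\tau<\frac12$ on $(0,s_0]$. For $s\le s_0$,
$$D(2^{-k}s)=D(s)\prod_{j=1}^k\{1-\tau(2^{-j}s)\},\tag{4.3}$$
and the product converges to a limit in $(0,1)$. Hence $D$ is bounded near zero. So is the monotone function $L_1=L+D$, and therefore $D(0+)$ exists.

Now choose $s_*$ with $\tau(s_*)=1$, a stationary point for sample size one. By (4.2), $D$ vanishes at $s_*$, and then at every $2^{-k}s_*$. Thus $D(0+)=0$, and (4.3) forces $D=0$ on $(0,s_0]$. Uniqueness of Laplace transforms gives $G_1=G$.

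Suppose instead that $g$ is determined by its moments. As $\tau\to\infty$, equation (4.2) gives $D(s)=O(s^{-k})$ at infinity for every $k$. If $Y\sim g$ and $Y_1\sim g_1$, then
$$\int_s^\infty D(x)\,dx=\tfrac12\sqrt{\pi/s}\,\bigl\{\mathrm Ee^{-Y_1^2/(4s)}-\mathrm Ee^{-Y^2/(4s)}\bigr\}.$$
So the Laplace transforms of $Y_1^2$ and $Y^2$ agree to all orders at zero. The Taylor remainders of $e^{-x}$ have constant sign for $x\ge0$, so Fatou's lemma shows inductively that the moments of $Y_1^2$ are finite and equal those of $Y^2$. Both densities are symmetric, and hence $g_1=g$. ∎

Proposition 1(i) follows. Apply Proposition 4 to the $N(0,\sigma^2)$ density, whose squared bandwidths are of exact order $n^{-2/5}$. The other density then has a normal difference density. By the theorem of Cramér (1936), independent summands of a normal variable are normal.

When $S$ contains all large $n$, the divergence condition is often automatic. If $R(f')<\infty$, or if $G(t)=O(t^{-2})$, then $L(s)=O(s^{-1/2})$ at zero. This gives $\tau(s)=O(s)$ and $s_n\ge c/n$. So *the optimal bandwidths determine $g$ for every density with a square integrable derivative*. They also determine it for the uniform and exponential densities, by the moment condition.

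One derivative is the exact threshold on the Sobolev scale.

**Proposition 5.** *Let $\frac12<\alpha\le\frac32$, and let $f$ have characteristic function $(1+|t|)^{-\alpha}$. There is a continuum of symmetric densities, with pairwise different difference densities, whose unique optimal bandwidth coincides with that of $f$ at every $n$.*

The proof is in Appendix A.4. At $\alpha=\frac32$ the squared bandwidths have divergent sum, and $f$ has square integrable derivatives of every fractional order below one. For $\alpha>\frac32$, Proposition 4 gives uniqueness.

## 5. Non-normal densities with normal bandwidths

For the normal kernel, fix a set $S$ with $\sum_{n\in S}n^{-2/5}<\infty$. For the Epanechnikov kernel, let $S=\{2,3,\ldots\}$. We first solve the linear equations $\Lambda_n(\gamma)=0$ for $n\in S$, and then turn the solution into a density.

### *5.1. A solution near the origin*

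We look for $\gamma_*(y)=\sum_{j\ge2}a_j|y|^j$. Let $m_j$ and $M_j$ be the $j$th absolute moments of $K$ and $g_K$, and put
$$\lambda_j=1-2m_j/M_j,\qquad x_j=ja_jM_j .$$
Then $\lambda_2=0$. For $j>2$ we have $\lambda_j>0$, since $|a+b|^j+|a-b|^j>2|a|^j+2|b|^j$ when $ab\ne0$. Also $\lambda_j\to1$. Indeed $M_j=2^{j/2}m_j$ for the normal kernel, while $m_j\le2^{-j}$ and $M_j^{1/j}\to1$ for the Epanechnikov kernel.

Termwise integration gives
$$\int A_\theta(y/h)\,y\,\gamma_*'(y)\,dy=h\sum_jx_jh^j(\lambda_j-\theta).$$
This vanishes identically at $\theta=\vartheta(h)$ if we set
$$x_2=1,\qquad x_3=\cdots=x_6=0,\qquad \lambda_jx_j=\sum_{i=5}^{j-2}\theta_ix_{j-i}\quad(j\ge7).$$
With $\lambda=\inf_{j\ge7}\lambda_j>0$, the $|x_j|$ are majorised by the Taylor coefficients of $h^2/(1-\lambda^{-1}\sum_i|\theta_i|h^i)$. Hence $\sum|x_j|h_*^j<\infty$ for some $h_*>0$, which justifies the termwise integration. We conclude that $\Lambda_n(\gamma_*)=0$ for all large $n$, where
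$$\gamma_*(y)=a_2y^2+a_7|y|^7+\cdots,\qquad a_2>0,\quad a_7>0.\tag{5.1}$$
For the Epanechnikov kernel the series converges for $|y|<h_*$. For the normal kernel it converges everywhere, and $\int|y\gamma_*'(y)|e^{-cy^2}dy<\infty$ with $c=1/(4h_*^2)$.

### *5.2. A compactly supported solution*

We claim that there is an even, compactly supported $\gamma$, infinitely differentiable off the origin, such that
$$\gamma-\gamma_*\text{ is constant near }0,\qquad\int\gamma>0,\qquad\Lambda_n(\gamma)=0\quad(n\in S).\tag{5.2}$$
It suffices to specify a compactly supported $\gamma'$ on $(0,\infty)$ and put $\gamma(y)=-\int_{|y|}^\infty\gamma'$.

For the Epanechnikov kernel, $\Lambda_n$ involves only $|y|\le h_n$. Start with a smooth truncation of $\gamma_*'$, which satisfies all but finitely many of the equations. Treat the remaining $n$ in decreasing order. For each, add to $\gamma'$ a multiple of a nonnegative bump supported in $(\max(h_{n+1},h_n/2),\,h_n)$. On this interval $A_{1/n}(y/h_n)>0$, so we can make $\Lambda_n$ vanish without changing $\Lambda_m$ for $m>n$. A final bump beyond $h_2$ makes $\int\gamma$ positive.

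For the normal kernel, write $\omega(u)=\gamma'(\sqrt u)$ and $\mathcal L\omega(z)=\int_0^\infty e^{-zu}\omega(u)\,du$. With $z_n=1/(4h_n^2)$,
$$\Lambda_n(\gamma)=\frac{1-1/n}{\sqrt{4\pi}}\,\mathcal L\omega(z_n)-\frac2{\sqrt{2\pi}}\,\mathcal L\omega(2z_n),\tag{5.3}$$
and $\int\gamma=-\mathcal L\omega(0)$ when $\gamma$ has compact support. The set $Z=\{z_n,2z_n:n\in S\}$ has summable reciprocals, so the following lemma applies. It is a dual form of the classical theory of incomplete Müntz systems (Clarkson and Erdős, 1943; Luxemburg and Korevaar, 1971). Appendix A.2 gives a direct proof of the version needed.

**Sweeping Lemma.** *Let $Z\subset(0,\infty)$ satisfy $\sum_{z\in Z}1/z<\infty$. There is an $\ell>1$ for which the following hold, with $\mathcal D$ the space of real $C^\infty$ functions supported in $[1,\ell]$.*

*(a) For each $z_0\in Z\cup\{0\}$, some member of $\mathcal D$ has a Laplace transform that vanishes on $Z\setminus\{z_0\}$ but not at $z_0$.*

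*(b) There is a linear map $T$, from real integrable functions supported in $[4\ell,\infty)$ into $\mathcal D$, such that $\mathcal L(T\omega)=\mathcal L\omega$ on $Z$ and $\sup|(T\omega)^{(k)}|\le C_k\int|\omega(u)|u^{-1}du$ for every $k$.*

Let $T'$ be the map in (b) for the set $\{z-c:z\in Z,\ z>c\}$. Split $\gamma_*'(\sqrt u)$ smoothly as $\omega_1+\omega_2$, where $\omega_1$ has bounded support and $\omega_2$ is supported far enough out for $T'$ to apply. Put
$$\omega=\omega_1+e^{cu}\,T'(e^{-cu}\omega_2).$$
This has the same Laplace transform as $\gamma_*'(\sqrt u)$ at every $z\in Z$ with $z>c$. Thus $\Lambda_n(\gamma)=0$ for all large $n\in S$.

Treat the remaining $n\in S$ in decreasing order, using (a) with $z_0=z_n$. By (5.3), this adjusts $\Lambda_n$ and leaves $\Lambda_m$ unchanged for $m>n$ in $S$. Finally use (a) with $z_0=0$ to make $\int\gamma>0$. This proves the claim.

For either kernel, (5.1) and repeated integration by parts give
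$$\tilde\gamma(t)=2\cdot7!\,a_7\,t^{-8}+O(t^{-10}).\tag{5.4}$$
So $\tilde\gamma$ is positive both at high frequencies and near zero.

### *5.3. From the solution to a density*

An even perturbation of $\phi$ changes $G$ to first order by a function with Gaussian decay, so it cannot supply (5.4). An odd perturbation changes $G$ by a square, and can. We use one of each.

Let $\rho$ be the even function with $\tilde\rho(t)=-Bt^4e^{-t^2/4}$. It is a polynomial times $e^{-x^2}$, so $\rho/\phi$ is bounded, and $\int\rho=\int x^2\rho=0$. Put $W=\gamma-2\phi*\rho$, so that $\tilde W=\tilde\gamma+2Bt^4e^{-3t^2/4}$. By (5.2) and (5.4) we can fix $B$ so large that
$$C^{-1}(1+|t|)^{-8}\le\tilde W(t)\le C(1+|t|)^{-8}\tag{5.5}$$
for some $C$. These bounds survive, with $2C$ for $C$, if we add to $W$ an even $\xi$ with $\int|\xi|+\int|\xi^{(8)}|$ small.

Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define
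$$\xi_0(y)=\{1-\chi(y/r)\}(2\phi*\rho+\varepsilon\rho*\rho)(y),\qquad W_\eta=W-\varepsilon\rho*\rho+\xi_0-\eta .$$
For the Epanechnikov kernel, $\eta=0$. For the normal kernel, $\eta$ ranges over a closed ball $\mathcal B$ about zero in the space of even $C^8$ functions supported in $[-\sqrt\ell,\sqrt\ell]$. Take the ball small, $r$ large and $\varepsilon$ small. Then every $W_\eta$ is supported in $[-2r,2r]$ and satisfies bounds of the form (5.5), uniformly in $\eta$ and $\varepsilon$.

**A convolution root.** There is a real $u=u_\eta$, supported in $[0,2r]$, with $12|\tilde u|^2=\tilde W_\eta$. Such roots go back to Boas and Kac (1945). We need continuous dependence on $\eta$, so we give the construction, using standard Hardy space facts (Duren, 1970).

Let $\tilde u$ be the outer function in the upper half-plane that has modulus $(\tilde W_\eta/12)^{1/2}$ and is positive at $i$. Then $u$ is real and supported in $[0,\infty)$. The Fourier transform of $u(2r-x)$ is $e^{2irt}\tilde W_\eta/(12\tilde u)$. This is a bounded analytic function divided by an outer function, and it is square integrable on the line. By Smirnov's theorem it lies in $H^2$, so $u$ vanishes beyond $2r$.

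If $\eta_k\to\eta$ in $\mathcal B$, then $\log(\tilde W_{\eta_k}/\tilde W_\eta)\to0$ uniformly. The conjugate functions therefore tend to zero in $L^2(dt/(1+t^2))$. Since $|\tilde u_\eta(t)|\le C(1+|t|)^{-4}$ uniformly in $\eta$, dominated convergence shows that $u_\eta$ and $u_\eta'$ depend continuously on $\eta$ in $L^2$. The same bound shows that both are uniformly bounded.

**The density.** For a spacing $d>2r$, put
$$w(x)=u(x-d)-2u(x-2d)+u(x-3d),\qquad\psi(x)=w(x)-w(-x),$$
$$f=\phi+\varepsilon\rho+\sqrt\varepsilon\,\psi.\tag{5.6}$$
Since $\int w=\int xw=0$ and $\psi$ is odd, $f$ has integral one, mean zero and variance one.

The six pieces of $\psi$ have squared coefficients summing to $12$. So its autocorrelation is
$$\int\psi(x)\psi(x+y)\,dx=W_\eta(y)+\xi_1(y),$$
where $\xi_1$ collects the cross terms. This function is even and compactly supported, and vanishes for $|y|<d-2r$. Moreover $\int|\xi_1'|$ is bounded independently of $d$, $\eta$ and $\varepsilon$.

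The even and odd parts of (5.6) have real and imaginary transforms respectively, so their cross terms cancel in $g$. Hence
$$g=g_0+\varepsilon\gamma_\varepsilon,\qquad\gamma_\varepsilon=\gamma+\xi_0+\xi_1-\eta.\tag{5.7}$$

**Removing the errors.** For the Epanechnikov kernel, take $r>h_2$ and $d-2r>h_2$. Then no $\Lambda_n$ sees $\xi_0$ or $\xi_1$, and $\Lambda_n(\gamma_\varepsilon)=0$ for all $n$.

For the normal kernel, consider an even $\xi$ that vanishes on $|y|\le2\sqrt\ell$ and has $\int|y\xi'|<\infty$. Define
$$\mathcal T\xi(y)=-\int_{|y|}^\infty(T\omega)(x^2)\,dx,\qquad\text{where }\omega(u)=\xi'(\sqrt u).$$
This function is even, supported in $[-\sqrt\ell,\sqrt\ell]$, and constant on $[-1,1]$. By (5.3) and the Sweeping Lemma,
$$\Lambda_n(\mathcal T\xi)=\Lambda_n(\xi)\quad(n\in S),\qquad\|\mathcal T\xi\|_{C^9}\le C\int|\xi'(y)|\,|y|^{-1}dy .$$
The last integral is as small as we please for $\xi_0$ when $r$ is large. With $r$ fixed, it is $O(1/d)$ for $\xi_1$.

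We can therefore fix $r$ and then $d$, independently of small $\varepsilon$, so that $\eta\mapsto\mathcal T(\xi_0+\xi_1)$ maps $\mathcal B$ into itself. This map is continuous. Its image is bounded in $C^9$, and hence relatively compact in $\mathcal B$. Schauder's theorem gives a fixed point $\eta$, and for it (5.7) yields $\Lambda_n(\gamma_\varepsilon)=0$ for all $n\in S$.

**Conclusion.** In both cases $\psi$ is bounded and supported in a fixed interval, uniformly in $\varepsilon$. Thus $\sup|f/\phi-1|=O(\sqrt\varepsilon)$, and $f$ is a density for small $\varepsilon$. It is not normal, since it has mean zero and a nonzero odd part. Furthermore
$$|\tilde\gamma_\varepsilon|=\bigl|2\tilde\phi\tilde\rho+\varepsilon\tilde\rho^2+|\tilde\psi|^2\bigr|\le C(1+|t|)^{-8}.$$
So $\gamma_\varepsilon$ has six uniformly bounded derivatives, and $\int|t|^\beta G<\infty$ for $0\le\beta<7$. The Stability Lemma now proves Propositions 1(ii) and 2, together with the second part of Proposition 3. ∎

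## 6. Concluding comments

*6.1. What large-sample expansions cannot see.* For the normal kernel, the densities (5.6) have almost exactly the normal bandwidths outside $S$ as well. The function $\gamma_\varepsilon-\gamma_*$ is constant near zero, so $\Lambda_n(\gamma_\varepsilon)=O(\exp(-c'n^{2/5}))$ along all $n$, for some $c'>0$. By (A.1) below, their optimal bandwidths differ from $h_n$ by a quantity of the same form. No expansion in powers of $n^{-1/5}$ distinguishes them from the normal. Nevertheless, by Proposition 1(i), exact agreement fails at infinitely many squares.

*6.2. The roughness functionals.* By (5.1) and (5.7), the examples have the same $R(f'')$ and $R(f''')$ as $\phi$, while $R(f')=R(\phi')-2\varepsilon a_2$ is smaller. The effect of this deficit on the variance is offset by the effect of the $|y|^7$ term on the bias. This balance is the source of the exponent in Proposition 3.

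*6.3. Scope.* The results concern the deterministic target of the reference rule, not the additional error from estimating $\sigma$. The examples of Section 5 are asymmetric and close to the normal. We have not determined whether symmetric examples exist, or how far from normality an example can be.

## Appendix: The remaining proofs

### *A.1. Proof of the Stability Lemma*

First take $g=g_0$ and $\theta\in[0,1]$. Since $-yg_0'(y)=\frac12y^2g_0(y)$ integrates to one, (2.2) becomes
$$\Phi_\theta(h)=\tfrac12h^3\int C_\theta(v)\,v^2g_0(hv)\,dv,\qquad C_\theta=2K-(1-\theta)g_K-\theta R(K).$$
We have $C_\theta(0)=2K(0)-R(K)>0$, and $C_\theta$ changes sign exactly once on $(0,\infty)$, say at $v_0$. For the normal kernel, this holds because $C_\theta$ is a quadratic in $e^{-v^2/4}$ with one positive root. For the Epanechnikov kernel, $g_K(v)=\frac65(1-5v^2+5v^3-v^5)$ on $[0,1]$. So $C_\theta'\le-24v+12v<0$ on $(0,\frac12)$, while $C_\theta(\frac12)<0$ and $C_\theta\le0$ beyond $\frac12$.

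At any zero of $\Phi_\theta$, therefore,
$$\Phi_\theta'(h)=-\tfrac14h^4\int C_\theta(v)(v^2-v_0^2)\,v^2g_0(hv)\,dv>0 .$$

Now let $g=g_0+\varepsilon\gamma_\varepsilon$, with $\varepsilon\ge0$ small. We have $\Phi_\theta'(h)=\int A_\theta(v)j(hv)\,dv$, where
$$j(y)=(y^2g'(y))'=3g''(0)y^2+\tfrac56g^{(4)}(0)y^4+O(y^6).$$
Also $\int v^2A_\theta=-2\theta k_2$ and $\int v^4A_\theta=6k_2^2+O(\theta)$. Since $g_0''(0)<0<g_0^{(4)}(0)$, there are $h_0,c_0>0$ such that
$$\Phi_\theta'(h)=-6k_2g''(0)\theta h^2+5k_2^2g^{(4)}(0)h^4+O(\theta h^4+h^6)\ge c_0h^4\tag{A.1}$$
for $h\le h_0$, uniformly in $\theta$ and small $\varepsilon$.

On any rectangle $[0,1]\times[h_0,H]$, both $\Phi$ and $\Phi'$ converge uniformly as $\varepsilon\to0$. By compactness, $\Phi_\theta'>0$ at all zeros in the rectangle when $\varepsilon$ is small. So $\Phi_\theta$ has at most one zero in $(0,H]$.

It remains to confine the minimiser. By (2.1), $\mathrm{MISE}(h)-R(f)\ge-2K(0)/h$. The MISE increases with $\theta$, and at $\theta=1$, $\varepsilon=0$ we have
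$$h\{\mathrm{MISE}(h)-R(f)\}\to R(K)-2K(0)<0\qquad(h\to\infty).$$
Hence $\inf_h\mathrm{MISE}(h)-R(f)$ lies below a negative constant, uniformly in $n$ and small $\varepsilon$. The MISE also tends to infinity as $h\to0$. So for a large fixed $H$, the minimum is attained, and only in $(0,H)$. This proves uniqueness. If $\Lambda_n(\gamma_\varepsilon)=0$, then $h_n\in(0,H)$ is a zero of $\Phi_{1/n}$, which proves (b).

For (a), note that $\partial C_\theta/\partial\theta=g_K-R(K)<0$ off the origin. So $h_n$ decreases strictly. Integrating (A.1) gives
$$\Phi_\theta(h)=-\theta R(K)+k_2^2g_0^{(4)}(0)h^5+O(\theta h^3+h^7).$$
Thus $h_n\to0$, and $nh_n^5$ has a positive finite limit. Finally, $\Phi_\theta(h)$ is affine in $\theta$, with coefficients analytic near $h=0$. Solving $\Phi_\theta(h)=0$ for $\theta$ gives $\vartheta$. ∎

### *A.2. Proof of the Sweeping Lemma*

Let $J(z)=\sinh(z)/z$, and put
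$$F_0(z)=\prod_{k\ge1}J(z/k^2)\prod_{x\in Z}(1-z^2/x^2)J(2z/x)^2,\qquad\mu=\sum_{k\ge1}k^{-2}+4\sum_{x\in Z}x^{-1}.$$
On the imaginary axis the first product decays faster than any power. Each factor of the second has modulus at most one there, because $(1+y^2/4)\sin^2y\le y^2$.

The first product times any finite part of the second is the two-sided Laplace transform of a smooth real function supported in $[-\mu,\mu]$. By dominated convergence, so is $F_0$. Hence $F(z)=e^{-(\mu+1)z}F_0(z)$ equals $\mathcal Lp(z)$ for some $p\in\mathcal D$, with $\ell=2\mu+1$. The zeros of $F$ on $[0,\infty)$ are the points of $Z$, and they are simple.

Define
$$p_\zeta(u)=\int_{-\infty}^up(x)e^{\zeta(u-x)}dx .$$
For $u\ge\ell$ this equals $e^{\zeta u}F(\zeta)$. So for $z_0\in Z$ we have $p_{z_0}\in\mathcal D$, with transform $F(z)/(z-z_0)$. For $z_0=0$, use $p$ itself. This proves (a).

For (b), let $\Gamma$ be the positively oriented boundary of the sector $|\arg\zeta|\le\pi/4$. On $\Gamma$ the number $\zeta^2$ is purely imaginary. Since $J(z)=\prod_m(1+z^2/(\pi m)^2)$, every factor of $F_0$ has modulus at least one there. Thus $|F(\zeta)|\ge e^{-\ell\,\mathrm{Re}\,\zeta}$ on $\Gamma$. Put
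$$T\omega(u)=\frac1{2\pi i}\int_\Gamma\frac{\mathcal L\omega(\zeta)}{F(\zeta)}\,p_\zeta(u)\,d\zeta\qquad(u<\ell+1),$$
and $T\omega(u)=0$ otherwise. This is real by conjugate symmetry.

For $u<\ell+1$ we have $|p_\zeta^{(k)}(u)|\le C_ke^{\ell\,\mathrm{Re}\,\zeta}$, while
$$\int_\Gamma|\mathcal L\omega(\zeta)|\,e^{2\ell\,\mathrm{Re}\,\zeta}\,|d\zeta|\le2\sqrt2\int\frac{|\omega(u)|}{u-2\ell}\,du\le4\sqrt2\int\frac{|\omega(u)|}u\,du .$$
This gives the derivative bounds. For $\ell\le u<\ell+1$ the integrand is $\mathcal L\omega(\zeta)e^{\zeta u}$, which is analytic and decays exponentially in the sector. The integral then vanishes, so $T\omega\in\mathcal D$.

Finally, for $z\in Z$,
$$\int_1^\ell e^{-zu}p_\zeta(u)\,du=\frac{e^{(\zeta-z)\ell}F(\zeta)}{\zeta-z}.$$
Cauchy's formula now gives $\mathcal L(T\omega)(z)=\mathcal L\omega(z)$. ∎

### *A.3. Proof of the first part of Proposition 3*

Let $\kappa=\tilde K$. By Parseval's identity,
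$$\pi\,\mathrm{MISE}(h)=\pi\theta R(K)/h+\int_0^\infty G(t)\bigl[\{1-\kappa(ht)\}^2-\theta\kappa(ht)^2\bigr]dt .$$
Put $\Delta=G-e^{-t^2}$, and define
$$U(x)=x\frac d{dx}(1-\kappa)^2,\qquad V(x)=-x\frac d{dx}\kappa^2 .$$
Subtracting the stationarity equations for $f$ and $\phi$ gives
$$\int_0^\infty\Delta(t)\{U(h_nt)+n^{-1}V(h_nt)\}\,dt=0\tag{A.2}$$
along the given sequence of $n$.

We have $V(x)=2k_2x^2+O(x^4)$. Write $U(x)=\sum_{j=2}^mU_jx^{2j}+r_m(x)$. Since $K$ has all moments, $|r_m(x)|\le C\min(x^{2m},x^{2m+2})$, and the Taylor remainders of $V$ obey similar bounds.

The function $2\{1-\kappa(x)\}/(k_2x^2)$ is a characteristic function with all moments. So is its square, say of a symmetric variable $N$. Hence
$$U(x)=\tfrac14k_2^2x^4\,\mathrm E\{4\cos(xN)-xN\sin(xN)\}.$$
This shows that $U_j\ne0$ for $j\ge2$. It also shows that $r_m$ has constant sign for $m\ge3$, because the Taylor remainders of $\cos y$ and $-y\sin y$ after degree $2i\ge2$ both have sign $(-1)^{i+1}$.

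Let $\delta_j=\int_0^\infty t^{2j}\Delta(t)\,dt$. Since $\int|t|^7G<\infty$, dominated convergence turns (A.2) into
$$U_2\delta_2h_n^4+U_3\delta_3h_n^6+2k_2\delta_1h_n^2/n=o(h_n^7).$$
As $1/n$ has exact order $h_n^5$, we get successively $\delta_2=0$, $\delta_3=0$ and $\delta_1=0$.

Suppose that $\delta_1=\cdots=\delta_m=0$ for some $m\ge3$. Then $\int\Delta(t)V(h_nt)\,dt=O(h_n^{2m})$, and (A.2) gives
$$\int_0^\infty\Delta(t)\,r_m(h_nt)\,dt=O(h_n^{2m+5}).$$
In particular $\int G(t)|r_m(h_nt)|\,dt=O(h_n^{2m+2})$. Fatou's lemma gives $\int t^{2m+2}G<\infty$, and dominated convergence then gives $\delta_{m+1}=0$.

Thus the symmetric measures $t^2G(t)\,dt$ and $t^2e^{-t^2}dt$ have the same moments. The second has a finite moment generating function, so they coincide. Cramér's theorem finishes the proof. ∎

### *A.4. Proof of Proposition 5*

We construct a nonzero solution of (4.2) that oscillates in $\log s$ near zero. With $G(t)=(1+t)^{-2\alpha}$ for $t>0$, put
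$$M(s)=\frac{L(s)}{E(s)}=\frac4{\sqrt\pi}\int_0^\infty x^2e^{-x^2}G(x/\sqrt s)\,dx .$$
This extends analytically to the plane slit along the negative axis. Since $|G(z)|\le\min(1,|z|^{-1})$ for $\mathrm{Re}\,z\ge0$, we have $M(s)=O(|s|^{1/2})$ at zero and $M(s)\to1$ at infinity, uniformly in $\arg s$.

Now $P(s)=1-2^{3/2}M(s)$ and $Q(s)=1-M(2s)$. So $P$ has finitely many zeros $\zeta_1,\ldots,\zeta_m$ in the sector $\Sigma=\{|\arg s|\le3\pi/4\}$, counted with multiplicity. Define
$$D(s)=\prod_{i=1}^m\sin^2\Bigl(\pi\,\frac{\log s-\log\zeta_i}{\log2}\Bigr)\prod_{k\ge1}\frac{Q(2^{-k}s)}{P(2^{-k}s)} .$$
The second product converges to a meromorphic function that tends to one at zero. Its poles, at the points $2^k\zeta_i$, are cancelled by the first product. The first product is bounded on $\Sigma$ and unchanged when $s$ is doubled.

Hence $D$ is analytic on $\Sigma\setminus\{0\}$, bounded near zero, real on the positive axis, and not identically zero. It satisfies
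$$P(s)D(2s)=Q(s)D(s).\tag{A.3}$$
Since $Q/P\to0$ at infinity, $D$ decays faster than any power in $\Sigma$.

Let $\nu(u)=(2\pi i)^{-1}\int_{\partial\Sigma}e^{su}D(s)\,ds$, with the boundary oriented upwards. Direct estimation gives $|\nu^{(j)}(u)|\le C_j(1+u)^{-1-j}$ for $u\ge0$. Cauchy's theorem gives $\nu^{(j)}(0)=0$ and $\mathcal L\nu=D$. Therefore the real function $\Delta(t)=2\nu(t^2)/t$ satisfies
$$\int_0^\infty t^2e^{-st^2}\Delta(t)\,dt=D(s),\qquad\Delta(0)=0,\qquad|\Delta^{(j)}(t)|\le C_j(1+t)^{-3-j}.$$

Since $2\alpha\le3$, the function $(G+\varepsilon\Delta)^{1/2}$ and its first two derivatives equal those of $(1+t)^{-\alpha}$ up to factors $1+O(\varepsilon)$, uniformly in $t>0$. For small $\varepsilon$ it is thus convex, and decreases from one to zero. By the criterion of Pólya (1949), its even extension is a characteristic function. It is square integrable, so it belongs to a symmetric square integrable density $f_\varepsilon$. Different values of $\varepsilon$ give different difference densities.

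Passing from $f$ to $f_\varepsilon$ subtracts $\varepsilon D(s)/E(2s)$ from $P$ and $\varepsilon D(2s)/E(2s)$ from $Q$. By (A.3), the ratio $P/Q$ is unchanged, and so is $\tau$. Finally,
$$\tau(s)=\frac{\int_0^\infty x^2(e^{-x^2}-e^{-2x^2})\,G(x/\sqrt s)\,dx}{\int_0^\infty x^2e^{-2x^2}\{1-G(x/\sqrt s)\}\,dx}$$
is strictly increasing, because $G$ is strictly decreasing. By (4.1), all the $f_\varepsilon$ have the same unique optimal bandwidth at every $n$. ∎
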